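# THE ATTAINABLE WEYR FORMS IN INEXACT CONSTRAINT PRECONDITIONING OF SYMMETRIC SADDLE POINT MATRICES WITH POSITIVE DEFINITE (1,1) BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint preconditioners for saddle point systems are usually applied with an approximate Schur complement. Sesana and Simoncini obtained the Weyr canonical form of the preconditioned matrix for the exact Schur complement, under nondegeneracy hypotheses. We determine all the canonical forms that can occur, for exact and inexact preconditioners alike. We assume a nonsingular symmetric matrix with positive definite (1,1) block and negative semidefinite (2,2) block, and positive definite approximations of the (1,1) block and of the Schur complement. For any such data we give explicit Jordan chains for the unit eigenvalue; their length is at most three. We then prove necessary and sufficient conditions for a complete Jordan structure to be attained by some data, given the block dimensions, a bound on the rank of the (2,2) block, and the inertias of the two approximation errors. For a zero (2,2) block we also solve the problem in which the spectrum of the scaled (1,1) block must lie in a given open interval.

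**Key words.** saddle point matrices, constraint preconditioners, Weyr canonical form, sign characteristic, inverse eigenvalue problem.

**AMS subject classifications.** 65F08, 65F10, 15A21, 15A29

## 1. Introduction

Constrained optimization and mixed finite element methods lead to linear systems with the symmetric coefficient matrix

$$\mathcal A=\begin{bmatrix}A&B^\top\\ B&-C\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad C\in\mathbb R^{m\times m}.$$

A constraint preconditioner replaces $A$ by a positive definite approximation and keeps the other blocks. After a block diagonal congruence, this approximation is the identity. Applying the preconditioner then requires solves with $H=BB^\top+C$. In large problems $H$ is replaced by a cheaper symmetric matrix $H_{\rm inex}$, which gives

$$\mathcal P_{\rm inex}=\begin{bmatrix}I&0\\ B&I\end{bmatrix}\begin{bmatrix}I&0\\ 0&-H_{\rm inex}\end{bmatrix}\begin{bmatrix}I&B^\top\\ 0&I\end{bmatrix}.$$

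The exact preconditioner $\mathcal P_{\rm ex}$ corresponds to $H_{\rm inex}=H$. Throughout the paper the data are *admissible*, meaning that

$$A>0,\qquad C\ge0,\qquad H>0,\qquad H_{\rm inex}>0. \tag{1.1}$$

For the exact preconditioner, eigenvalues, eigenvectors and minimal polynomials were studied in [5], [7], [11]. The work closest to ours is that of Sesana and Simoncini [14]. Their Theorems 2.2 and 5.2 give the Weyr decomposition of $\mathcal A\mathcal P_{\rm ex}^{-1}$ when $A-I$ is nonsingular and a further nondegeneracy condition holds. They treat $\mathcal A\mathcal P_{\rm inex}^{-1}$ as a perturbation, count the unit eigenvalues that survive when $C=0$, and settle special cases of this count when $C\ne0$.

For the inexact preconditioner, eigenvalue bounds are given in [1], [2], [3], [12], and sufficient conditions for a real spectrum in [2], [15]. Liesen and Ramme [10] study the Jordan forms of related nonsymmetric saddle point matrices and give conditions for diagonalizability. These results do not decide which eigenvalues can occur together, or with which Jordan blocks.

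We answer that question in three steps.

* Theorem 2.2 gives the Weyr decomposition at the unit eigenvalue for all admissible data. For $H_{\rm inex}=H$ it gives the full decomposition, without the additional hypotheses of [14].
* Theorem 4.1 characterizes the canonical forms of $\mathcal A\mathcal P_{\rm inex}^{-1}$ that occur with $C=0$ and the spectrum of $A$ in a given open interval.
* Theorem 5.2 characterizes those that occur with $\operatorname{rank}C\le r$, together with the inertias of $A-I$ and $H-H_{\rm inex}$ that can accompany each of them.

In the last two theorems the data range over all admissible choices with the stated properties, and the size of $H-H_{\rm inex}$ is not prescribed. We are not aware of an earlier characterization of this kind. Two ideas are borrowed from inverse problems for quadratic matrix polynomials: the sign characteristic restricts the real spectrum [8], [9], and realizations can be assembled from small direct summands [4].

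We write $i_+(X)$ and $i_-(X)$ for the numbers of positive and negative eigenvalues of a symmetric matrix $X$. The pseudoinverse is $X^\dagger$, and $[X;Y]=[X^\top,Y^\top]^\top$. Empty blocks are allowed. We abbreviate $\mathcal P=\mathcal P_{\rm inex}$ and set

$$D=A-I,\qquad E=H-H_{\rm inex},\qquad \mathcal T=\mathcal P^{-1}\mathcal A,\qquad L(t)=\mathcal A-t\mathcal P .$$

Then $\mathcal A\mathcal P^{-1}=\mathcal P\mathcal T\mathcal P^{-1}$, and

$$\mathcal P=\begin{bmatrix}I&B^\top\\ B&E-C\end{bmatrix},\qquad \Delta:=\mathcal A-\mathcal P=\begin{bmatrix}D&0\\0&-E\end{bmatrix}.$$

By (1.1), both $\mathcal A$ and $\mathcal P$ have $n$ positive and $m$ negative eigenvalues.

Finally, we recall the canonical forms that we use. The Weyr form is obtained from the Jordan form by listing, for each eigenvalue, the first vectors of all chains, then the second vectors, and so on. We use whichever form is more convenient. Let $J_d(\lambda)$ be the upper Jordan block of size $d$, and let $R_d$ have ones on the antidiagonal and zeros elsewhere. By [6, Theorem 6.1.5], a real symmetric pair $(\mathcal A,\mathcal P)$ with $\mathcal P$ nonsingular is congruent to a direct sum, unique up to order, of pairs

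$$\big(\varepsilon R_dJ_d(\lambda),\ \varepsilon R_d\big),\quad \lambda\in\mathbb R,\ \varepsilon=\pm1,\qquad\text{and}\qquad \big(R_{2d}\widehat J_{2d},\ R_{2d}\big). \tag{1.2}$$

Here $\widehat J_{2d}$ is the real Jordan block of a nonreal conjugate pair. The blocks in (1.2) are those of $\mathcal T$.

We call a Jordan block *odd* if its eigenvalue is real and its size is odd. An odd block is a *plus* or a *minus* block according to its sign $\varepsilon$. The numbers of plus and minus blocks with eigenvalue in a set $\Sigma$ are denoted by $o_+(\Sigma)$ and $o_-(\Sigma)$.

## 2. Exact and inexact constraint preconditioners. The unit eigenvalue

A Jordan chain of $\mathcal T$ for the unit eigenvalue satisfies $\Delta z_1=0$ and $\Delta z_{j+1}=\mathcal Pz_j$. Since $\Delta$ is block diagonal, these equations can be solved explicitly.

Let the columns of $U$ be an orthonormal basis of $\operatorname{Null}(D)$, and put

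$$\Pi=UU^\top,\qquad H_0=B\Pi B^\top+C\ge0,\qquad M=BD^\dagger B^\top .$$

Define the nested subspaces

$$\mathcal N_1=\operatorname{Null}(E),\qquad \mathcal N_2=\mathcal N_1\cap\operatorname{Null}(H_0),\qquad \mathcal N_3=\{y\in\mathcal N_2: My\perp\mathcal N_2\},$$

with bases $[V_1,V_2,V_3]$, $[V_2,V_3]$ and $V_3$, respectively. Then $G_1=V_1^\top H_0V_1$ is positive definite and $G_2=V_2^\top MV_2$ is nonsingular. With $W=V_1G_1^{-1}V_1^\top MV_3$, set

$$X_1=\begin{bmatrix}U&0\\0&V_1\end{bmatrix},\qquad Y_1=\begin{bmatrix}0\\V_2\end{bmatrix},\qquad Y_2=\begin{bmatrix}D^\dagger B^\top V_2\\0\end{bmatrix},$$

$$Z_1=\begin{bmatrix}0\\V_3\end{bmatrix},\qquad Z_2=\begin{bmatrix}D^\dagger B^\top V_3-\Pi B^\top W\\W\end{bmatrix},\qquad Z_3=\Delta^\dagger\mathcal PZ_2 .$$

Let $k_1,k_2,k_3$ be the numbers of columns of $X_1,Y_1,Z_1$.

**Proposition 2.1.** *The columns of $X_1$, of $(Y_1,Y_2)$ and of $(Z_1,Z_2,Z_3)$ form Jordan chains of $\mathcal T$ of lengths one, two and three. Together they are a basis of the root subspace $\mathcal V$ of the unit eigenvalue.*

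*Every block $J_3(1)$ is a plus block. Among the blocks $J_1(1)$, the number of plus blocks is $\dim\operatorname{Null}(D)$, and the number of minus blocks is*

$$\dim\mathcal N_1-\dim\mathcal N_2\le\dim\operatorname{Null}(D)+\operatorname{rank}C. \tag{2.1}$$

*Proof.* The columns of $[X_1,Y_1,Z_1]$ are a basis of $\operatorname{Null}(\Delta)$. For $y\in\mathcal N_2$ we have $Ey=Cy=0$ and $\Pi B^\top y=0$, so that

$$\mathcal P[0;y]=[B^\top y;0]=\Delta[D^\dagger B^\top y;0].$$

The columns of $[-\Pi B^\top W;W]$ lie in $\operatorname{Null}(\Delta)$. Hence $\Delta Y_2=\mathcal PY_1$ and $\Delta Z_2=\mathcal PZ_1$. Next,

$$\mathcal PZ_2=\begin{bmatrix}D^\dagger B^\top V_3+(I-\Pi)B^\top W\\ MV_3-H_0W\end{bmatrix}.$$

The first block is orthogonal to $U$. The second is orthogonal to $V_1$ by the choice of $W$, and to $\mathcal N_2$ by the definitions of $\mathcal N_2$ and $\mathcal N_3$. Thus $\mathcal PZ_2\perp\operatorname{Null}(\Delta)$, which gives $\Delta Z_3=\mathcal PZ_2$. Moreover,

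$$G_3:=Z_3^\top\mathcal PZ_1=Z_3^\top\Delta Z_2=Z_2^\top\mathcal PZ_2=V_3^\top B(D^\dagger)^2B^\top V_3+W^\top H_0W .$$

If $0\ne y\in\mathcal N_2$, then $B^\top y$ lies in $\operatorname{Range}(D)$, and it is nonzero because $Cy=0$ and $H>0$. Therefore $G_3>0$.

The chains are linearly independent because their eigenvectors are. Let $\mathcal V'$ be their span. We show that $\mathcal P$ is nondegenerate on $\mathcal V'$.

The vectors of $\mathcal V'$ that are $\mathcal P$-orthogonal to $\mathcal V'$ form a $\mathcal T$-invariant subspace. If this subspace is nonzero, it contains an eigenvector $z=X_1c_1+Y_1c_2+Z_1c_3$. We have $X_1^\top\mathcal P[Y_1,Z_1]=0$, while

$$X_1^\top\mathcal PX_1=\begin{bmatrix}I&U^\top B^\top V_1\\ V_1^\top BU&-V_1^\top CV_1\end{bmatrix}\quad\text{is congruent to}\quad\begin{bmatrix}I&0\\0&-G_1\end{bmatrix}. \tag{2.2}$$

So $X_1^\top\mathcal Pz=0$ gives $c_1=0$. Then $0=Y_2^\top\mathcal Pz=G_2c_2$ gives $c_2=0$, and $0=Z_3^\top\mathcal Pz=G_3c_3$ gives $c_3=0$, a contradiction.

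The $\mathcal P$-orthogonal complement of $\mathcal V'$ is therefore an invariant complement. It contains no eigenvector for the unit eigenvalue, so $\mathcal V'=\mathcal V$.

It remains to find the signs. On $\mathcal V$, the symmetric form $\mathcal P(\mathcal T-I)^2$ has Gram matrix $\operatorname{diag}(0,G_3)\ge0$. Its value on the last vector of a chain of length three in (1.2) is $\varepsilon$, so $\varepsilon=1$. By (1.2), the numbers of plus and minus blocks $J_1(1)$ are the positive and negative indices of $\mathcal P$ on $\operatorname{Null}(\Delta)$, and these are read from (2.2). The inequality in (2.1) holds because the order of $G_1$ is at most $\operatorname{rank}H_0$. □

**Theorem 2.2.** *Let the data be admissible. Put $w_1=k_1+k_2+k_3$, $w_2=k_2+k_3$, $w_3=k_3$, and $I_{p,q}=[I_q;0]\in\mathbb R^{p\times q}$. Let the columns of $X_0$ be a basis of the Euclidean orthogonal complement $\mathcal V^\perp$. Then*

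$$\mathcal X=\big[\,X_0\ \big|\ \mathcal P[Z_1,Y_1,X_1]\ \big|\ \mathcal P[Z_2,Y_2]\ \big|\ \mathcal PZ_3\,\big]$$

*is nonsingular, and*

$$\mathcal A\mathcal P_{\rm inex}^{-1}\mathcal X=\mathcal X\begin{bmatrix}I+\Theta&&&\\&I_{w_1}&I_{w_1,w_2}&\\&&I_{w_2}&I_{w_2,w_3}\\&&&I_{w_3}\end{bmatrix}$$

*with $\Theta$ nonsingular.*

*If $H_{\rm inex}=H$, let $S=(I-B^\top H^{-1}B)^{1/2}$, and let $SDS\,Q=Q\Theta$ collect the eigenpairs of the symmetric matrix $SDS$ with nonzero eigenvalue. Then one may take $X_0=[DSQ;0]$, with this real diagonal $\Theta$.*

*Proof.* Multiplication by $\mathcal P$ maps chains of $\mathcal T$ to chains of $\mathcal A\mathcal P^{-1}$. It also maps the $\mathcal P$-orthogonal complement of $\mathcal V$ onto $\mathcal V^\perp$. The first part thus follows from Proposition 2.1.

The matrix $S$ is well defined because $H\ge BB^\top$. For $E=0$,

$$\mathcal A\mathcal P_{\rm ex}^{-1}-I=\Delta\mathcal P_{\rm ex}^{-1}=\begin{bmatrix}DS^2&DB^\top H^{-1}\\0&0\end{bmatrix}.$$

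The matrices $DS^2$ and $SDS$ have the same characteristic polynomial. Also $DS^2(DSQ)=(DSQ)\Theta$, and $DSQ$ has full column rank because $S(DSQ)=Q\Theta$. □

The decompositions in [14, Theorems 2.2 and 5.2] correspond to $E=0$, $D$ nonsingular and $k_3=0$.

Suppose now that $C=0$, $D$ is nonsingular and $E$ has nullity $k$. Then the unit eigenvalue has geometric multiplicity $k$ and algebraic multiplicity $2k+k_3$. So the count $2k$ in [14, Theorem 3.3] is the full multiplicity exactly when $k_3=0$. Problem (f) of Table 3.1 below has $k_3=1$, although $D$ and $M$ are both nonsingular.

## 3. Inexact constraint preconditioner. The non-unit eigenvalues

We first derive restrictions on the remaining Jordan blocks, and then describe how to construct data with prescribed blocks.

Consider a summand of (1.2) with real eigenvalue $\lambda$, and let $t$ be real. For $t\ne\lambda$, the matrix $\varepsilon R_d(J_d(\lambda)-tI)$ is anti-triangular with antidiagonal entries $\varepsilon(\lambda-t)$. Its signature is $0$ for even $d$, and $\varepsilon\operatorname{sign}(\lambda-t)$ for odd $d$. For $t=\lambda$ it has at most $\lfloor d/2\rfloor$ eigenvalues of each sign. A nonreal summand is nonsingular for all real $t$, and so has signature $0$.

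Adding these contributions gives

$$\begin{aligned}i_+(L(t))&\le n-o_+((-\infty,t])+o_-((-\infty,t)),\\ i_-(L(t))&\le m+o_+((-\infty,t))-o_-((-\infty,t]),\end{aligned} \tag{3.1}$$

with equality when $t$ is not an eigenvalue. Taking $t\to+\infty$ and $t=0$, we obtain

$$o_+(\mathbb R)-o_-(\mathbb R)=n-m,\qquad o_+((-\infty,0))=o_-((-\infty,0)). \tag{3.2}$$

These relations use only symmetry and the inertias of $\mathcal A$ and $\mathcal P$. The structure of the preconditioner enters through the functions

$$\Phi(s,t)=(st-1)A+(s+t-2st)I,\qquad a(s,t)=\frac{s+t-2st}{1-st}\quad(st\ne1).$$

They satisfy $\Phi(s,t)=(1-st)\big(a(s,t)I-A\big)$.

**Proposition 3.1.** *Let $s,t\in\mathbb R\setminus\{1\}$ with $st>0$, and suppose that $t(t-s)\Phi(s,t)>0$. Then*

$$i_+(L(s))+i_-(L(t))\ge n+m-\operatorname{rank}C .$$

*If also $|t|<|s|$, the term $\operatorname{rank}C$ may be omitted.*

*Proof.* With $\Gamma=\operatorname{diag}\big(\frac t{1-t}I_n,I_m\big)$, the matrix

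$$K(t)=\frac1{|t|}\Gamma L(t)\Gamma=\operatorname{sign}(t)\begin{bmatrix}\dfrac{t(A-tI)}{(1-t)^2}&B^\top\\ B&-E+(1-t^{-1})C\end{bmatrix}$$

has the inertia of $L(t)$. Subtraction gives

$$K(s)-K(t)=\operatorname{sign}(t)\,(t-s)\operatorname{diag}\Big(\frac{\Phi(s,t)}{(1-s)^2(1-t)^2},\ -\frac C{st}\Big).$$

The first diagonal block is positive definite. If $|t|<|s|$, the second is a positive multiple of $C$.

Let $\mathcal U$ be spanned by the eigenvectors of $K(s)$ with nonpositive eigenvalues, and $\mathcal U'$ by those of $K(t)$ with nonnegative eigenvalues. Then

$$\dim(\mathcal U\cap\mathcal U')\ge n+m-i_+(L(s))-i_-(L(t)).$$

If the first assertion fails, the intersection contains some $z=[x;y]\ne0$ with $Cy=0$. If the second fails, it contains some $z=[x;y]\ne0$.

In both cases the inequalities $z^\top K(s)z\le0\le z^\top K(t)z$ force $x=0$, $Cy=0$ and $z^\top K(s)z=0$. Since $z\in\mathcal U$, it follows that $K(s)z=0$, and hence $B^\top y=0$. Thus $Hy=0$ and $z=0$, a contradiction. □

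The next result locates the eigenvalues that are nonreal or defective. The argument is a standard Rayleigh quotient computation; compare [2], [3]. Let

$$\mathbb D=\{\lambda:|\lambda-\tfrac12|<\tfrac12\}=\{\lambda:\operatorname{Re}\lambda>|\lambda|^2\}.$$

**Proposition 3.2.** *Let $\lambda\ne1$ be a nonreal or defective eigenvalue of $\mathcal T$. Then $\lambda\in\mathbb D$ or $|\lambda|>1$. If $C=0$, then also $\lambda_{\min}(A)\le a(\lambda,\bar\lambda)\le\lambda_{\max}(A)$.*

*Proof.* By (1.2), there is an eigenvector $z=[x;y]$ with $z^*\mathcal Pz=0$, and so $z^*\mathcal Az=0$. This identity and the first block row of $L(\lambda)z=0$ read

$$y^*Cy=x^*Ax+2\operatorname{Re}(x^*B^\top y),\qquad (1-\lambda)B^\top y=-(A-\lambda I)x .$$

If $x=0$, they give $Hy=0$. Hence $x\ne0$. Eliminating $B^\top y$ yields

$$|1-\lambda|^2\,y^*Cy=(|\lambda|^2-1)\,x^*Ax+2(\operatorname{Re}\lambda-|\lambda|^2)\,x^*x .$$

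If $\lambda\notin\mathbb D$ and $|\lambda|\le1$, both coefficients on the right are nonpositive. They are not both zero, since $\lambda\ne1$. This contradicts $C\ge0$. For $C=0$ the identity says that $a(\lambda,\bar\lambda)=x^*Ax/x^*x$. □

We turn to the construction. Direct sums of admissible data are admissible, and we use the summands in Table 3.1, where $0<\eta<1$.

| | $(n,m)$ | $A$ | $B$ | $C$ | $H_{\rm inex}$ | Jordan blocks |
|---|---|---|---|---|---|---|
| (a) | $(1,0)$ | $\lambda>0$ | – | – | – | $J_1(\lambda)$, plus |
| (b) | $(0,1)$ | – | – | $\lambda>0$ | $1$ | $J_1(\lambda)$, minus |
| (c) | $(1,1)$ | $a(\lambda,\mu)$ | $\sqrt{\lambda\mu}$ | $0$ | $1$ | $J_1(\lambda),J_1(\mu)$ if $\lambda\ne\mu$; $J_2(\lambda)$ if $\lambda=\mu$ |
| (d) | $(1,1)$ | $\alpha>0$ | $1$ | $0$ | $1$ | $J_2(1)$ if $\alpha\ne1$; two $J_1(1)$ of opposite signs if $\alpha=1$ |
| (e) | $(2,1)$ | $\operatorname{diag}(1-\eta,1+\eta)$ | $[1,1]$ | $0$ | $2$ | $J_3(1)$, plus |
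| (f) | $(2,2)$ | $\operatorname{diag}(1-\eta,1+\eta)$ | $[1,1;\,1,-1]$ | $0$ | $\operatorname{diag}(2,2/\lambda)$ | $J_3(1)$, plus, and $J_1(\lambda)$, minus |

**Table 3.1.** *Elementary problems. In* (c), *$\lambda$ and $\mu$ are real or conjugate, $0<\lambda\mu\ne1$, and $a(\lambda,\mu)>0$. In* (f), *$0<\lambda\ne1$.*

Rows (a) and (b) are immediate. In (c), expansion gives $\det L(t)=-(t-\lambda)(t-\mu)$. If $\lambda=\mu$, then $\lambda\ne1$ and $L(\lambda)\ne0$, so there is a single block. The unit blocks in (d), (e) and (f) follow from Proposition 2.1. In (f) the remaining eigenvalue is $\det\mathcal T=\lambda$, and its sign follows from (3.2).

Longer blocks are obtained by perturbation. Given a Jordan matrix $J$, form $J^\flat$ by splitting each block $J_d(\lambda)$ with $\lambda\ne1$ as follows:

* if $\lambda$ is real, into $\lfloor d/2\rfloor$ blocks $J_2(\lambda)$ and, for odd $d$, one block $J_1(\lambda)$;
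* if $\lambda$ is nonreal, into $d$ blocks $J_1(\lambda)$.

The odd blocks of $J$ and $J^\flat$ correspond one to one.

**Proposition 3.3.** *Let $J$ be the Jordan form of a real matrix, and suppose that some admissible data give the Jordan form $J^\flat$. Then there are arbitrarily close admissible data, with the same $C$ and the same inertias of $D$ and $E$, that give the Jordan form $J$.*

*Proof.* We first find a small real symmetric $F$, vanishing on $\operatorname{Null}(\Delta)$, such that $(\mathcal P+F)^{-1}\mathcal A$ is similar to $J$. Group the summands of (1.2) according to the block of $J$, or the conjugate pair of blocks, from which they come. The form $F$ will be block diagonal for this grouping and zero on $\mathcal V$.

Consider the group of a real block $J_d(\lambda)$ with $\lambda\ne1$. It has $c=\lfloor d/2\rfloor$ canonical chains $(e_j,f_j)$ and, for odd $d$, an eigenvector $g$ with $g^\top\mathcal Pg=\varepsilon$. For even $d$ put $\varepsilon=1$. Replace $f_j$ by $-f_j$ where needed, so that $e_j^\top\mathcal Pf_j=\varepsilon$.

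In the basis $e_1,\dots,e_c,(g),f_c,\dots,f_1$, the form $\mathcal P$ is $\varepsilon R_d$, and $\mathcal T$ is an upper triangular matrix $T$ with diagonal entries $\lambda\ne0$. On this group take $F=\delta\varepsilon R_dJ_d(0)$, which is symmetric. The perturbed matrix

$$(I+\delta J_d(0))^{-1}T$$

is upper triangular, with diagonal entries $\lambda$ and superdiagonal entries $T_{j,j+1}-\delta\lambda$. The latter are nonzero for all small real $\delta\ne0$, so the matrix is similar to $J_d(\lambda)$.

For a nonreal group, the complex bilinear form $z^\top\mathcal Pz'$ makes the eigenspaces of $\lambda$ and $\bar\lambda$ orthogonal, and it is nondegenerate on each. Choose a basis of the first in which the form is $R_d$. Use the same perturbation there, with $T=\lambda I$ and $\varepsilon=1$, and its conjugate on the second eigenspace. The resulting $F$ is real.

We now restore the block structure of the preconditioner. Partition $F$ like $\mathcal P$ and put $E'=E+F_{22}$. For $y\in\operatorname{Null}(E)$ we have $F[0;y]=0$, that is, $F_{21}^\top y=0$ and $F_{22}y=0$. For small $\delta$, therefore, $E'$ has the null space and the inertia of $E$, and $\operatorname{Range}(F_{21})\subseteq\operatorname{Range}(E')$. The matrix

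$$\mathcal G=\begin{bmatrix}I&0\\-(E')^\dagger F_{21}&I\end{bmatrix}$$

tends to $I$ as $\delta\to0$, and $\mathcal G^\top(\Delta-F)\mathcal G$ is block diagonal.

Consequently $\mathcal G^\top\mathcal A\mathcal G$ and $\mathcal G^\top(\mathcal P+F)\mathcal G$ have the same off-diagonal blocks. Their (2,2) blocks are $-C$ and $E'-C$. The (1,1) block $P_{11}$ of the second matrix is close to $I$. A further congruence by $\operatorname{diag}(P_{11}^{-1/2},I)$ gives the pair

$$\begin{bmatrix}A'&B'^\top\\B'&-C\end{bmatrix},\qquad\begin{bmatrix}I&B'^\top\\B'&E'-C\end{bmatrix}.$$

This pair comes from the data $A'$, $B'$, $C$ and $H'_{\rm inex}=B'B'^\top+C-E'$. These converge to the original data, so they are admissible for small $\delta$.

Finally, $\operatorname{diag}(A'-I,-E')$ is congruent to $\Delta-F$. This has the inertia of $\Delta$, because $F$ is small and vanishes on $\operatorname{Null}(\Delta)$. Hence $A'-I$ has the inertia of $D$. □

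## 4. Case $C=0$. The attainable canonical forms

For $C=0$, admissibility forces $m\le n$. The scalar function $a$ then governs the whole Jordan structure.

**Theorem 4.1.** *Let $m\le n$, let $\mathcal I\subseteq(0,\infty)$ be a nonempty open interval, and let $J$ be the Jordan form of a real matrix of order $n+m$. There are admissible data with $C=0$, the spectrum of $A$ in $\mathcal I$, and $\mathcal A\mathcal P_{\rm inex}^{-1}$ similar to $J$ if and only if the following conditions hold.*

i) *The blocks of the unit eigenvalue have size at most three. If $1\notin\mathcal I$, they all have size two.*

ii) *Every nonreal or defective eigenvalue $\lambda\ne1$ satisfies $|\lambda|\ne1$ and $a(\lambda,\bar\lambda)\in\mathcal I$.*

iii) *The odd blocks can be divided into $n-m$ single blocks with eigenvalues in $\mathcal I$ and a number of pairs. Each pair either consists of two blocks $J_1(1)$ or has eigenvalues $\lambda,\mu$ with*

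$$\lambda\ne\mu,\qquad 0<\lambda\mu\ne1,\qquad a(\lambda,\mu)\in\mathcal I. \tag{4.1}$$

*Proof.* We begin with sufficiency. Realize $J^\flat$ as a direct sum from Table 3.1:

* for a single block use (a), or (e) if it is $J_3(1)$;
* for a pair satisfying (4.1) use (c), or (f) if it contains $J_3(1)$;
* for a pair of blocks $J_1(1)$ use (d) with $\alpha=1$;
* for a block $J_2(1)$ use (d) with $\alpha\in\mathcal I\setminus\{1\}$;
* for each other block $J_2(\lambda)$, and each conjugate pair of blocks, use (c) with $\mu=\bar\lambda$.

For small $\eta$, the spectrum of $A$ lies in $\mathcal I$. Each single block contributes one more row to $A$ than to $C$, and the other summands contribute equally to both. So the block dimensions are $n$ and $m$. Since $\mathcal I$ is open, Proposition 3.3 gives the required data.

We now prove necessity. If $1\notin\mathcal I$, then $D$ and $M$ are definite and $H_0=0$, so $k_1=k_3=0$. With Proposition 2.1 this proves i). Condition ii) follows from Proposition 3.2.

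For iii), use (2.1) to pair every minus block $J_1(1)$ with a plus block $J_1(1)$, and set these pairs aside. All remaining odd blocks with eigenvalue $1$ are plus blocks.

We encode the remaining odd blocks in two walks on the integers, one for $(-\infty,0)$ and one for $[0,\infty)$.

* The first walk starts at height $n$.
* The second starts at height $m$ and begins with $n-m$ auxiliary up steps, located at $0$.
* Passing through the eigenvalues in increasing order, a walk steps down for each plus block and up for each minus block.
* At an eigenvalue $\lambda<1$ the down steps come first. At $\lambda>1$ the up steps come first.

By (3.1), the height at any $t\ne0$ outside the spectrum is $i_+(L(t))$. By (3.2), each walk ends at its starting height.

Say that a step between heights $j-1$ and $j$ has *level* $j$. Suppose that a walk reaches $\lambda\ne0,1$ at height $h$, and makes $u$ up steps and $v$ down steps there. Their levels lie between $h-v+1$ and $h+u$. By (3.1), $i_+(L(\lambda))\le h-v$ and $i_-(L(\lambda))\le n+m-h-u$. Thus a step of level $j$ at $\lambda\ne0,1$ satisfies

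$$i_+(L(\lambda))\le j-1,\qquad i_-(L(\lambda))\le n+m-j. \tag{4.2}$$

In each walk, every level has an even number of steps. At most two of them share a location, and at most one is located at each of $0$ and $1$.

We claim that no level $j$ consists of exactly two steps with the same location $\lambda$. Suppose that one does.

* If $\lambda<0$, the walk has height at least $j$ away from $\lambda$, so $n\ge j$. But $A-\lambda I>0$ gives $i_+(L(\lambda))\ge n$, contrary to (4.2).
* If $0<\lambda<1$, then $i_+(L(t))\ge j$ for all $t>0$ outside the spectrum. By continuity, $i_-(L(1/\lambda))\le n+m-j$. Since $\Phi(\lambda,1/\lambda)=(\lambda+1/\lambda-2)I>0$, this and (4.2) contradict Proposition 3.1 with $(s,t)=(\lambda,1/\lambda)$.
* If $\lambda>1$, the height is at most $j-1$ away from $\lambda$. By continuity, $i_+(L(1/\lambda))\le j-1$. This and (4.2) contradict Proposition 3.1 with $(s,t)=(1/\lambda,\lambda)$.

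This proves the claim. If a level of a walk has $2q$ steps, pair its $i$th step with its $(i+q)$th step. Paired steps then have different locations $\lambda\ne\mu$. There are three possibilities.

Suppose first that neither location is $0$ or $1$. Then $\lambda\mu>0$. By (4.2) and Proposition 3.1, applied in both orders, $\Phi(\lambda,\mu)$ is neither positive nor negative definite. This excludes $\lambda\mu=1$, for which $\Phi$ is a nonzero multiple of $I$. It also gives $a(\lambda,\mu)\in[\lambda_{\min}(A),\lambda_{\max}(A)]\subset\mathcal I$. So (4.1) holds.

Suppose next that $\mu=1$ and $\lambda>0$. Then $a(\lambda,1)=1$, which lies in $\mathcal I$ by i). Again (4.1) holds.

Suppose finally that $\lambda=0$, so that one step is auxiliary. Declare the block at $\mu$ to be single; this produces exactly $n-m$ single blocks. If $\mu=1$, then $\mu\in\mathcal I$ by i). Otherwise the level satisfies $m<j\le n$, and (4.2) gives $i_\pm(L(\mu))<n$. The principal submatrix $A-\mu I$ is therefore not definite, and $\mu\in\mathcal I$. □

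**Example 4.2.** Let $n=m+1$ and $0<\lambda\ne1$. By Theorem 4.1, the preconditioned matrix can be similar to the single block $J_{2m+1}(\lambda)$. The construction starts from $H=\lambda^2H_{\rm inex}$ and a matrix $A$ with eigenvalues $\lambda$ and $2\lambda/(1+\lambda)$. Taking $\lambda$ near $1$ shows that such blocks occur even when $A$ and $H_{\rm inex}^{-1}H$ are arbitrarily close to the identity.

An explicit instance with $\lambda=\frac12$ is

$$A=\operatorname{diag}\big(\tfrac25,\tfrac7{10}\big),\qquad B=[1,\ 4\sqrt2],\qquad H_{\rm inex}=108 .$$

Here $\det(tI-\mathcal T)=(t-\frac12)^3$ and $L(\frac12)$ has rank two, so the Jordan form is $J_3(\frac12)$.

**Example 4.3.** Let $n=m=2$ and $\mathcal I=(0,\infty)$. Since $a(\frac12,\mu)=1/(2-\mu)$, the eigenvalue $\frac12$ can only be paired with some $\mu<2$. Thus the spectrum $\{\frac12,3,4,5\}$ is impossible, whereas $\{\frac12,\frac32,4,5\}$ and $\{2,3,4,5\}$ both occur. No inclusion region for individual eigenvalues over this class of data can detect such an obstruction.

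## 5. The case of nonzero (2,2) block

We now allow any $C\ge0$. We first show that the signed Jordan structure records the inertias of the two errors $D$ and $E$.

Put $\Sigma_-=\mathbb D$ and $\Sigma_+=\mathbb C\setminus\overline{\mathbb D}$. For a Jordan matrix whose odd blocks carry signs, define $p_\pm$ and $q_\pm$ by

$$p_\pm+q_\pm=\#\{\text{eigenvalues in }\Sigma_\pm\},\qquad p_\pm-q_\pm=o_+(\Sigma_\pm)-o_-(\Sigma_\pm),$$

where eigenvalues are counted with algebraic multiplicity. For admissible data, (1.2) shows that $p_\pm$ and $q_\pm$ are the positive and negative indices of $\mathcal P$ on the real spectral subspace $\mathcal V_\pm$ associated with $\Sigma_\pm$.

**Proposition 5.1.** *For all admissible data, with $G_2$ and $k_3$ as in section 2,*

$$i_\pm(E)=q_\pm,\qquad i_\pm(D)=p_\pm+k_3+i_\pm(G_2).$$

*Proof.* By Proposition 3.2 and the nonsingularity of $\mathcal T$, the only possible eigenvalue on $\partial\mathbb D$ is $1$.

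Assume first that $D$ and $E$ are nonsingular. Replace $B$ by $\tau B$ and $C$ by $H-\tau^2BB^\top$, for $0\le\tau\le1$. The data remain admissible, and $H$, $D$, $E$ do not change. Hence no eigenvalue meets $\partial\mathbb D$. The subspaces $\mathcal V_\pm$ vary continuously and $\mathcal P$ is nondegenerate on them, so $q_\pm$ is constant. At $\tau=0$,

$$\mathcal A=\operatorname{diag}(A,-H),\qquad\mathcal P=\operatorname{diag}(I,-H_{\rm inex}),$$

and thus $q_\pm=i_\pm(E)$.

In general, fix one of the two signs. Replace $A$ by $A+\delta I$ and $H_{\rm inex}$ by $H_{\rm inex}\pm\delta I$, with $\delta>0$ small. The new $D$ and $E$ are nonsingular, and $i_\pm(E)$ is unchanged. The new spectral subspace for $\Sigma_\pm$ contains an invariant subspace close to $\mathcal V_\pm$. Therefore $q_\pm\le i_\pm(E)$.

By Proposition 2.1, the negative index of $\mathcal P$ on $\mathcal V$ is

$$(\dim\mathcal N_1-\dim\mathcal N_2)+k_2+k_3=\dim\operatorname{Null}(E).$$

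Hence $q_++q_-=\operatorname{rank}E$, and both inequalities are equalities.

It remains to compute the inertia of $\Delta=L(1)$. By the block signatures found in section 3, its positive and negative indices are $(q_-,p_-)$ on $\mathcal V_-$. They are $(p_+,q_+)$ on $\mathcal V_+$, because the signs of the odd blocks with negative eigenvalue cancel by (3.2).

On $\mathcal V$, the form $\Delta$ annihilates the eigenvectors, and its Gram matrix on $[Z_2,Y_2,Z_3]$ is

$$\begin{bmatrix}0&0&G_3\\0&G_2&*\\G_3&*&*\end{bmatrix}.$$

The indices of this matrix are $k_3+i_\pm(G_2)$. Adding the three contributions gives

$$i_\pm(D)+i_\mp(E)=i_\pm(\Delta)=p_\pm+q_\mp+k_3+i_\pm(G_2),$$

and the formula for $D$ follows. □

To describe the pairing of odd blocks, define the open intervals

$$\Omega(\lambda)=\begin{cases}(\lambda,\ 1/\lambda),&\lambda<-1\ \text{ or }\ 0<\lambda<1,\\ (\lambda/(2\lambda-1),\ \lambda),&\lambda>1,\\ \emptyset,&\text{otherwise}.\end{cases}$$

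A minus block with eigenvalue $\lambda$ and a plus block with eigenvalue $\mu$ are *compatible* if $\mu\in\Omega(\lambda)$, or if both blocks equal $J_1(1)$.

**Theorem 5.2.** *Let $n,m,r$ be nonnegative integers. Let $J$ be the Jordan form of a real matrix of order $n+m$, with $k_d$ blocks $J_d(1)$. There are admissible data with $\operatorname{rank}C\le r$ and $\mathcal A\mathcal P_{\rm inex}^{-1}$ similar to $J$ if and only if the following conditions hold.*

i) *$J$ is nonsingular, and the blocks of the unit eigenvalue have size at most three.*

ii) *Every nonreal or defective eigenvalue $\lambda\ne1$ satisfies $\lambda\in\mathbb D$ or $|\lambda|>1$.*

iii) *The odd blocks can be given signs, with every $J_3(1)$ a plus block and $o_+(\mathbb R)-o_-(\mathbb R)=n-m$, so that some family of disjoint compatible pairs contains every odd block with negative eigenvalue and all but at most $r$ of the minus blocks.*

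*The inertias of $A-I$ and $H-H_{\rm inex}$ that occur together for such data are exactly those given by*

$$i_\pm(H-H_{\rm inex})=q_\pm,\qquad i_\pm(A-I)=p_\pm+k_3+\ell_\pm, \tag{5.1}$$

*where the signs are chosen as in* iii) *and $\ell_\pm$ are nonnegative integers with $\ell_++\ell_-=k_2$.*

*Proof.* We begin with necessity, using the signs in (1.2). Conditions i), ii), the sign requirements in iii), and (5.1) follow from Propositions 2.1, 3.2, 5.1 and from (3.2).

To find the pairs we use the deficiency form of Hall's theorem [13]. It states that if every set $\mathcal S$ of vertices on one side of a finite bipartite graph has at least $|\mathcal S|-r$ neighbors, then some matching misses at most $r$ vertices of that side. Compatible blocks have eigenvalues of the same sign, so the two half-lines can be treated separately.

For $s<t$, (3.1) gives

$$i_+(L(s))+i_-(L(t))\le n+m+o_+((s,t))-o_-([s,t]). \tag{5.2}$$

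Let $s<t<0$ and $st\le1$. Then $\Phi(s,t)<0$ and $t(t-s)<0$. Proposition 3.1 and (5.2) yield

$$o_-([s,t])\le o_+((s,t)). \tag{5.3}$$

Taking $s\in[-1,0)$ and $t$ slightly larger shows that there are no minus blocks in $[-1,0)$.

Now take a nonempty set of minus blocks with eigenvalues below $-1$, and let $s$ be the smallest of these. All its eigenvalues lie in $[s,1/s]$, and its neighbors include all plus blocks in $\Omega(s)=(s,1/s)$. By (5.3), Hall's condition holds with no deficiency. So all minus blocks with negative eigenvalue can be matched. By (3.2), this matching also exhausts the plus blocks with negative eigenvalue.

Next let $\mathcal S$ be a nonempty set of minus blocks with positive eigenvalues. If all these eigenvalues equal $1$, then $\mathcal S$ has at least $|\mathcal S|-r$ neighbors by (2.1).

Otherwise, consider the nonempty intervals $\Omega(\lambda)$ belonging to $\mathcal S$. Each contains $1$, and its endpoints $s<t$ satisfy

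$$st\ge1,\qquad 1/s+1/t\ge2. \tag{5.4}$$

Their union is an interval $(s,t)$ that also satisfies (5.4). Indeed, the first inequality is inherited from the interval with the smallest left endpoint, and the second from the interval with the largest right endpoint.

Equality in both would force $s=t=1$, so $\Phi(s,t)>0$. All eigenvalues of $\mathcal S$ lie in $[s,t]$. Proposition 3.1 and (5.2) therefore give

$$|\mathcal S|\le o_-([s,t])\le o_+((s,t))+r .$$

Every plus block in $(s,t)$ is a neighbor of $\mathcal S$. Hall's theorem now proves iii).

For sufficiency, we first check that problem (c) realizes a pair with $\mu\in\Omega(\lambda)$, with the correct signs. One of three cases occurs.

* $0<\lambda<\mu$ and $\lambda\mu<1$. Then $\lambda+\mu>2\sqrt{\lambda\mu}>2\lambda\mu$.
* $0<\mu<\lambda$ and $\lambda+\mu<2\lambda\mu$. Then $2\sqrt{\lambda\mu}<2\lambda\mu$, so $\lambda\mu>1$.
* $\lambda<\mu<0$ and $\lambda\mu>1$.

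In each case $\alpha=a(\lambda,\mu)>0$. The vector $z=[(\lambda-1)\sqrt{\lambda\mu};\ \alpha-\lambda]$ is an eigenvector of (c) for $\lambda$, and

$$z^\top\mathcal Pz=(\alpha-\lambda)(\lambda-\mu)=\frac{\mu(1-\lambda)^2(\lambda-\mu)}{1-\lambda\mu}<0$$

in all three cases. Thus $J_1(\lambda)$ is a minus block, and $J_1(\mu)$ is a plus block by (3.2).

Given signs and pairs as in iii), and integers $\ell_\pm$, transfer the signs to $J^\flat$ and realize it as follows:

* for an unpaired plus block use (a), or (e) if it is $J_3(1)$;
* for an unpaired minus block use (b);
* for a pair with $\mu\in\Omega(\lambda)$ use (c), or (f) if its plus block is $J_3(1)$;
* for a pair of blocks $J_1(1)$ use (d) with $\alpha=1$;
* for the blocks $J_2(1)$ use (d), $\ell_+$ times with $\alpha>1$ and $\ell_-$ times with $\alpha<1$;
* for each other block $J_2(\lambda)$, and each conjugate pair of blocks, use (c) with $\mu=\bar\lambda$.

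The unpaired odd blocks have positive eigenvalues by i) and iii), and $a(\lambda,\bar\lambda)>0$ by ii). So all summands are admissible. Only (b) contributes to $C$, which gives $\operatorname{rank}C\le r$. By (3.2) and iii), the block dimensions are $n$ and $m$.

The direct sum has the prescribed $p_\pm$, $q_\pm$ and $k_3$. Its matrix $G_2$ is diagonal, with the entries $1/(\alpha-1)$ from the blocks $J_2(1)$. Proposition 5.1 then gives (5.1). Finally, Proposition 3.3 passes from $J^\flat$ to $J$ without changing $C$ or the two inertias. □

The inertias alone already limit the departure from a real, diagonalizable spectrum.

**Corollary 5.3.** *For admissible data, put $\kappa_\pm=\min\{i_\pm(D),i_\pm(E)\}$. The region $\Sigma_\pm$ contains at most $2\kappa_\pm$ nonreal eigenvalues, and Jordan blocks with eigenvalue in $\Sigma_\pm$ have size at most $2\kappa_\pm+1$. If $D$ and $E$ are nonsingular, then exactly $i_-(D)+i_-(E)$ eigenvalues lie in $\mathbb D$.*

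*Proof.* By Proposition 5.1, $\min\{p_\pm,q_\pm\}\le\kappa_\pm$. In (1.2), a real block of size $d$ contributes at least $\lfloor d/2\rfloor$ to both indices of $\mathcal P$. A conjugate pair of blocks of size $d$ contributes $d$ to both. The last assertion is Proposition 5.1 with $k_2=k_3=0$. □

In particular, if $D$ and $E$ are semidefinite with opposite signs, all non-unit eigenvalues are real and semisimple. This is the familiar real spectrum regime; compare [12], [15].

**Example 5.4.** The spectrum $\{\frac12,3,4,5\}$, which Example 4.3 excludes for $n=m=2$ and $C=0$, occurs with $\operatorname{rank}C=1$. Give the plus sign to $\frac12$ and $4$, and the minus sign to $3$ and $5$. Pair $5$ with $4\in\Omega(5)$, and leave the other two blocks unpaired.

## 6. Conclusions

Under the definiteness assumptions (1.1), we have determined which Weyr forms an exactly or inexactly constraint preconditioned matrix can have. The unit eigenvalue has explicit chains of length at most three. Other eigenvalues can carry long chains, even for very accurate approximations. The restrictions on them are a location condition and a pairing condition on the odd blocks, with one additional unpaired minus block allowed for each unit of $\operatorname{rank}C$.

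Two refinements are not addressed here. One is to prescribe a general spectral interval for $A$ when $C\ne0$. The other is to prescribe the size of $H-H_{\rm inex}$ in addition to its inertia.
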